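# The Optimal Regret of Bandits under a Hidden Exogenous Global Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multi-armed bandit whose rewards are governed by an exogenous global Markov process. The process is hidden from the player and changes state at a small rate $\varepsilon$. Regret is measured against a genie that observes the global state. We determine the optimal regret per slot as $\varepsilon\to0$, including its constant, for every finite instance with positive reward probabilities, distinguishable states and unique best arms. There are two regimes. If the best arm can change while the rewards of the current best arm keep their distribution, the regret is $(\kappa+o(1))\sqrt\varepsilon$. The constant $\kappa$ is the value of an inspection problem, which we solve in closed form for a class that includes independently switching two-state arms. Otherwise the regret is $(c+o(1))\varepsilon\log(1/\varepsilon)$, where $c$ is a detection cost plus the value of a multistage version of the Graves–Lai program. We develop the Tracking an Exogenous Markov Process (TEMP) algorithm, which attains these constants. They can also be attained without knowing the model, and the horizon needed for this is $\varepsilon^{-5/4}$ up to logarithmic factors.

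## I. Introduction

In a restless bandit the arms evolve whether or not they are played. Gafni, Yemini and Cohen [1] studied arms driven by a common exogenous Markov process, and obtained logarithmic regret when each reward reveals the global state. They left two questions open: how to treat rewards that are only a probabilistic function of an unobserved global state, and how to bound the regret from below. We study the unobserved model and obtain matching upper and lower bounds when the global process is slow.

### A. Applications

In dynamic spectrum access, the global state is the activity of licensed users. It lasts for many packets and must be inferred from noisy transmission outcomes. In recommendation and pricing, it is a trend or a market regime that lasts for many customers. In both cases the state is hidden and changes much more slowly than decisions are made.

### B. Performance Measure

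A player who cannot see the state loses reward after its changes, so the regret against the genie is linear in time. We study the smallest possible slope $R(\varepsilon)$. It plays the role that the Lai–Robbins constant [2] plays for stationary bandits.

### C. Main Results

1) *Optimal regret:* We find the exact asymptotics of $R(\varepsilon)$ (Theorem 1). The lower bounds hold for all policies, including those that know the model.

2) *Explicit constants:* We give closed forms in both regimes (Theorem 2). In the square-root regime, the formula comes from a Wiener–Hopf factorization of the likelihood-ratio random walk.

3) *Unknown dynamics:* One policy attains the optimal constant on every instance once $T\ge\varepsilon^{-5/4}\log^8(1/\varepsilon)$. The exponent $5/4$ cannot be improved (Theorem 3).

### D. Related Work

The literature on switching bandits gives orders of regret. Square-root bounds appear in [5]–[7]. Bounds that are logarithmic per change appear in [8], assuming that all arms change together. Steady-state regret was studied for Brownian arms in [9]. For a fixed hidden chain, [10], [11] bound the regret against the best belief-based policy, but do not evaluate that policy's own loss, which is $R(\varepsilon)$. To our knowledge, the optimal constant was not known in either regime.

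Our analysis builds on three classical subjects. The first is the linear program for stationary structured bandits [3], [4]. The second is quickest detection [12], [13] and the filtering of slow chains, where Khasminskii and Zeitouni [14] found the exact $\varepsilon\log(1/\varepsilon)$ error without control. Their result is the closest to ours, and our detection term has its form. The third is optimal inspection, with perfect tests [15] or costly noisy observations [16].

## II. System Model and Problem Formulation

There are $N$ arms. The global state $s_t$ is a stationary Markov chain on a finite set $\mathcal S$, with transition matrix $I+\varepsilon Q$. Here $Q=(q_{su})$ is an irreducible generator with stationary law $\pi$. Put
$$q_s=\sum_{u\ne s}q_{su},\qquad \lambda=\sum_s\pi_sq_s,\qquad \ell=\log(1/\varepsilon).$$
A *jump* occurs at time $t$ if $s_t\ne s_{t-1}$.

At time $t$ the player chooses an arm $\phi_t$ from past observations. It observes only a reward $y_t\sim f_{s_t}^{\phi_t}$ in a finite set $\mathcal Y\subset[0,1]$. Given the state and the arm, this reward is drawn independently of everything else. We assume:

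- **(A1)** All $f_s^a(y)$ are positive.
- **(A2)** Each state $s$ has a unique arm $a_s$ of largest mean, and $a_s$ is not the same for all $s$.
- **(A3)** Any two states differ in the reward law of some arm.

Slow local chains can be included in $s_t$. Local chains with memory on the scale of single slots are not covered.

Let $g_s(a)$ be the gap between the means of arms $a_s$ and $a$ in state $s$, and let $D^a(s,u)=\mathrm{KL}(f_s^a\|f_u^a)$. For $\rho\in\mathbb R_+^N$ write
$$g_s(\rho)=\sum_a\rho(a)g_s(a),\qquad D_\rho(s,u)=\sum_a\rho(a)D^a(s,u).$$
Let $1/B$ be the smallest positive value of $D^a(s,u)$.

The regret is $\mathbb E\sum_{t\le T}g_{s_t}(\phi_t)$. Its minimum over policies that know the model is $r^*(T)$. Since a player may forget the past, $r^*$ is subadditive, and we define
$$R(\varepsilon)=\lim_{T\to\infty}\frac{r^*(T)}T=\inf_T\frac{r^*(T)}T.\tag{1}$$
The genie of [1] sees $s_{t-1}$ instead of $s_t$. This changes the regret per slot by $O(\varepsilon)$, which is of lower order in both regimes.

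**Definition 1.** State $u$ *mimics* $s$ if $f_u^{a_s}=f_s^{a_s}$. A mimic is a *twin* of $s$ if $a_u=a_s$, and an *impostor* otherwise. Let $C(s)$ be the equivalence class of twins of $s$. Let $A(s)$ be the set of impostors $u$ of $s$ with $q_{su}>0$. The instance is *transparent* if every $A(s)$ is empty, and *opaque* otherwise.

Throughout, the instance $(Q,f)$ is fixed and $\varepsilon\to0$.

## III. The Tracking an Exogenous Markov Process (TEMP) Algorithm

### A. Design Principles and Hardness Parameters

*1) Transparent instances.* Call a jump $s\to j$ *silent* if $j\in C(s)$, and *loud* otherwise. Write $v\rightsquigarrow v'$ if $v'$ is reachable from $v$ by zero or more silent jumps.

A loud jump has $D_{sj}:=D^{a_s}(j,s)>0$, and takes about $\ell/D_{sj}$ slots to detect. This gives the cost
$$c_{\rm det}=\sum_{s\to j\ \rm loud}\pi_sq_{sj}\frac{g_j(a_s)}{D_{sj}}.$$

After detection, the player must push the posterior of every impostor down to about $\varepsilon$. We say informally that a state has *debt* $e$ if its posterior is $\varepsilon^{1-e}$. Playing each arm $\ell\rho(a)$ times in state $j$ lowers the debt of $v$ by $D_\rho(j,v)$. The debt of a twin does no immediate harm, but it passes to that twin's successors. Payments at different jumps are therefore linked.

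Formally, let $\sigma_0,\sigma_1,\dots$ be the jump chain, with transition probabilities $q_{su}/q_s$, started from its stationary law $\pi_sq_s/\lambda$. A *plan* specifies payments $\rho_k\in[0,B]^N$ as functions of $(\sigma_0,\dots,\sigma_k)$. Set $e_0(v)=\mathbf 1\{\sigma_0\rightsquigarrow v\}$. For $k\ge1$, with $s=\sigma_{k-1}$ and $j=\sigma_k$, the debts before payment are
$$d_k(v)=\begin{cases}e_{k-1}(v),&v\in C(s)\text{ or the jump is silent},\\[2pt] \displaystyle\max_{u:\,q_{uv}>0}e_{k-1}(u)-\frac{D^{a_s}(j,v)}{D_{sj}},&\text{otherwise}.\end{cases}\tag{2}$$
The debts carried forward vanish outside $C(j)$, and for $v'\in C(j)$ they are
$$e_k(v')=\max_{v\rightsquigarrow v'}\big(d_k(v)-D_{\rho_k}(j,v)\big)^+.\tag{3}$$
The plan is *feasible* if, along every path of the jump chain,
$$D_{\rho_k}(j,v)\ge d_k(v)\qquad\text{for all }k\text{ and all }v\notin C(j).\tag{4}$$
Define
$$\Gamma_m=\min_{\text{feasible plans}}\ \mathbb E\sum_{k=1}^mg_{\sigma_k}(\rho_k).$$

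Debts are convex and piecewise linear in the payments, so this is a finite linear program. Debts never exceed $1$. Moreover, $e_k$ is nondecreasing along $\rightsquigarrow$, and $e_k(\sigma_k)=1$. The *full payment* $(B,\dots,B)$ costs at most $NB$, satisfies (4), and resets $e_k$ to $\mathbf 1\{\sigma_k\rightsquigarrow\cdot\}$.

*2) Opaque instances.* In state $s$ the player must inspect other arms about every $\varepsilon^{-1/2}$ slots. The posterior odds of the states in $A(s)$ are then of order $\sqrt\varepsilon$. Rescaling time and odds gives the following *inspection problem*, which does not involve $\varepsilon$.

- A vector $(z_u)_{u\in A(s)}$ starts at $0$, and $z_u$ grows at speed $q_{su}$.
- Cost accrues at rate $\sum_ug_u(a_s)z_u$.
- An inspection of arm $a\ne a_s$ takes no time and costs $g_s(a)$. It draws $y\sim f_s^a$ and multiplies each $z_u$ by $f_u^a(y)/f_s^a(y)$.

A strategy chooses the time and arm of the next inspection from past outcomes, possibly at random. Let $V_s(H)$ be the infimal expected cost on $[0,H)$.

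Resetting $z$ to zero can only lower the cost, so $V_s$ is superadditive. We define
$$\kappa_s=\lim_{H\to\infty}\frac{V_s(H)}H=\sup_H\frac{V_s(H)}H,\qquad \kappa=\sum_s\pi_s\kappa_s.$$
To see that $\kappa_s<\infty$, inspect the arms in turn at each integer time until all $z_u\le1$. Each $\log z_u$ has negative drift, so the expected number of inspections per unit time is bounded. If $A(s)\neq\emptyset$, both inspecting and never inspecting cost a positive amount, so $\kappa_s\ge V_s(1)>0$.

### B. Exploration and Exploitation Phases

Let $L=\lceil K\ell\rceil$, where $K\ge3B$ is a large constant. A *long sweep* plays each arm $L$ times, and a *short sweep* plays each arm $\lceil\ell^{3/4}\rceil$ times. Each sweep returns the maximum-likelihood state based on its own samples.

During exploitation the player has a guess $\hat s$ and plays $a_{\hat s}$. It runs a window-limited CUSUM test [13]. An *alarm* is raised when, for some non-mimic $u$ of $\hat s$ and some $i\le L$, the last $i$ exploitation rewards of the phase have log-likelihood ratio at least $\ell+\ell^{3/4}$ for $u$ against $\hat s$.

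For large $K$, the inequalities of Hoeffding and Markov give:

- **(P1)** A long sweep without a jump errs with probability at most $\varepsilon^3$.
- **(P2)** $L$ successive exploitation plays in one non-mimic state raise an alarm with probability at least $1-\varepsilon^3$.
- **(P3)** While the state has mimicked $\hat s$ throughout the phase, the alarm probability per slot is at most $|\mathcal S|L\varepsilon e^{-\ell^{3/4}}$.

### C. Phase Selection Conditions

TEMP restarts at the beginning of each block. Every block opens with a long sweep, which sets $\hat s$.

*1) Transparent instances.* The parameters are $m,M,k_0$, and a block has $\lceil M/\varepsilon\rceil$ slots. Extend an optimal $m$-step plan to all $k$ as follows. Pay in full at the first $U$ jumps, with $U$ uniform on $\{0,\dots,m-1\}$. Then apply the plan to successive groups of $m$ jumps, replacing the last payment of each group by the full payment.

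The player keeps the list of its successive guesses and alternates two phases.

1. *Exploit* until an alarm, or for $n_*=\lceil1/(\varepsilon\ell^{1/8})\rceil$ slots.
2. *Check.* Run a short sweep. If it returns a state other than $\hat s$, make this state the guess and append it to the list. In that case also play each arm $\lceil\ell\rho_k(a)\rceil$ times, where $\rho_k$ is the plan's payment for the list. The check *passes* if the event "no jump occurred during this check and the state is outside $C(\hat s)$" has posterior probability at most $\varepsilon$.

The player enters *fallback* if a check fails, if the list is not a path of the jump chain, or if the number of alarms or of guess changes exceeds $k_0$. For the rest of the block it then alternates long sweeps with exploitation phases that end at an alarm or after $\lceil1/\varepsilon\rceil$ slots.

*2) Opaque instances.* Put $H=\ell^2$. A block has $\lfloor H/\sqrt\varepsilon\rfloor$ slots. Take an inspection strategy for $\hat s$ of cost at most $V_{\hat s}(H)+1$. After the $i$th exploitation play, execute all inspections that it schedules in the cell $[(i-1)\sqrt\varepsilon,i\sqrt\varepsilon)$. Reaching $\lceil\ell^8\rceil$ inspections also counts as an alarm. At the first alarm, run a long sweep and play the best arm of the returned state until the block ends.

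## IV. Regret Analysis

**Theorem 1.** *Assume (A1)–(A3).*

*(i) On a transparent instance, $\Gamma=\lim_m\Gamma_m/m$ exists and satisfies $\Gamma_m/m\le\Gamma\le(\Gamma_m+NB)/m$ for all $m$. Moreover,*
$$R(\varepsilon)=(c+o(1))\,\varepsilon\log(1/\varepsilon),\qquad c=c_{\rm det}+\lambda\Gamma>0.$$

*(ii) On an opaque instance,*
$$R(\varepsilon)=(\kappa+o(1))\sqrt\varepsilon,\qquad 0<\kappa<\infty.$$

*In both cases, $r^*(T)=(1+o(1))\,TR(\varepsilon)$ whenever $\varepsilon T\to\infty$.*

**Theorem 2.** *(i) If no state has an impostor, then $c=c_{\rm det}$. If the instance is transparent and no two distinct states are twins, then $c=c_{\rm det}+\sum_{q_{sj}>0}\pi_sq_{sj}\gamma_{sj}$, where*
$$\gamma_{sj}=\min_{\rho\ge0}\Big\{g_j(\rho):\ D_\rho(j,s)\ge1,\ \ D_\rho(j,v)\ge1-\tfrac{D^{a_s}(j,v)}{D_{sj}}\ \text{ for }v\ne j,\ q_{sv}>0\Big\}.$$

*(ii) Suppose each $u\in A(s)$ differs from $s$ only in the law of arm $a_u$, and these arms are distinct. Let $\Lambda^u_n$ be the likelihood ratio of $f_u^{a_u}$ to $f_s^{a_u}$ on $n$ samples from $f_s^{a_u}$. Then*
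$$\kappa_s=\sum_{u\in A(s)}\sqrt{2q_{su}\,g_s(a_u)\,g_u(a_s)}\ \exp\Big(\sum_{n\ge1}\frac{1-\mathbb E\big[((1-\Lambda_n^u)^+)^2\big]}{2n}\Big).\tag{5}$$

The square root in (5) is the classical cost of periodic inspection with a perfect test [15]. The exponential factor is the exact price of noise.

**Theorem 3.** *(i) There is a policy, given only $N$, $\mathcal Y$ and $\varepsilon$, whose regret on every instance is $(1+o(1))\,TR(\varepsilon)$ whenever $T\ge\varepsilon^{-5/4}\ell^8$.*

*(ii) There are two instances such that, if $1/\varepsilon\le T=o(\varepsilon^{-5/4}\ell^{-1/2})$, no policy has regret $O(TR(\varepsilon))$ on both.*

We make no claim of computational efficiency for the policy in Theorem 3. Theorem 1 follows from four lemmas.

**Lemma 1.** *On a transparent instance, $\liminf R(\varepsilon)/(\varepsilon\ell)\ge c_{\rm det}+\lambda\Gamma_m/m$ for every $m$.*

**Lemma 2.** *On a transparent instance, for all $m$ and $\delta>0$ there are $M,k_0$ such that, for small $\varepsilon$, the regret of TEMP per slot of a block is at most $\big(c_{\rm det}+\lambda(\Gamma_m+NB)/m+\delta\big)\varepsilon\ell$.*

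**Lemma 3.** *For every $H$, $\liminf R(\varepsilon)/\sqrt\varepsilon\ge\sum_s\pi_sV_s(H)/H$.*

**Lemma 4.** *On an opaque instance, the regret of TEMP in one block is at most $\kappa\ell^2+O(\ell)$.*

*Proof of Theorem 1.* By (1), the regret per slot of a block is an upper bound on $R(\varepsilon)$. The bounds of Lemmas 1 and 2 differ by $\lambda NB/m+\delta$, which proves the limits and inequalities in (i). By (A2) some jump changes the best arm, so $c_{\rm det}>0$. Lemmas 3 and 4 give (ii). The last statement follows from (1) and from repeating blocks. ∎

The lemmas are proved in Appendices B–D. Theorems 2 and 3 are proved in Appendices E and F.

## V. Examples

*1) Generic rewards.* For almost every $f$, no state mimics another, so $R(\varepsilon)\sim c_{\rm det}\,\varepsilon\ell$.

*2) Independent hidden two-state arms.* Let each arm switch between two reward laws at its own rates, one arm at a time. Suppose that all $2N$ means are distinct and that the best arm is not constant. The arm with the largest high mean can then overtake the best arm unseen. The instance is opaque, and (5) applies in every state.

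*3) Identification can cost as much as detection.* Take the cycle $1\to2\to3\to1$ with unit rates and two Bernoulli arms. Let their means be $(0.8,0.5)$, $(0.2,0.5)$ and $(0.3,0.7)$ in the three states. The instance is transparent, but state 1 is an impostor of state 2. This doubles the cost of the jump $1\to2$:
$$c=\frac13\Big(\frac{2\cdot0.3}{\mathrm{kl}(0.2,0.8)}+\frac{0.3}{\mathrm{kl}(0.5,0.7)}\Big),$$
where $\mathrm{kl}$ is the Bernoulli divergence. Any positive rate $q_{21}$ raises the regret to order $\sqrt\varepsilon$.

## VI. Conclusion

We determined the first-order cost of not observing a slow exogenous global process, and the horizon beyond which ignorance of the model adds nothing to this cost. Ties between best arms, and local chains with fast memory, remain open.

## Appendix A: Posterior Estimates

Let $b_t$ be the posterior of $s_t$ given the observations up to time $t$. We use three facts.

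**(F1)** At a bounded stopping time $t$ of the observations,
$$\mathbb P\big(b_t(s_t)<1/\ell\big)=\mathbb E\sum_vb_t(v)\mathbf 1\{b_t(v)<1/\ell\}\le|\mathcal S|/\ell.$$

**(F2)** Consider a window starting at $t_0$. The *weight* at time $t$ of a state path $\gamma$ is its probability under the chain started from $b_{t_0}$, multiplied by
$$\prod_{t_0<i\le t}f^{\phi_i}_{\gamma_i}(y_i)\big/f^{\phi_i}_{s_i}(y_i).$$
Posterior probabilities are proportional to weights.

Condition on the whole true state path and on the observations up to $t_0$. The weight $W_t(\mathcal P)$ of a set $\mathcal P$ of paths is then a nonnegative martingale. For an event $G$ of the observations up to $t$, the denominators cancel, so the conditional mean of $W_t(\mathcal P)\mathbf 1_G$ equals the player's probability, at time $t_0$, of $\mathcal P\cap G$. By Markov's inequality, it exceeds $\ell$ times this mean with probability at most $1/\ell$.

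**(F3)** Fix a window of $O(\ell)$ slots. By Azuma's inequality, except with conditional probability $e^{-\Omega(\ell^{1/3})}$, every state $v$ and every subinterval satisfy
$$\Big|\sum_t\log\frac{f_v^{\phi_t}(y_t)}{f_{s_t}^{\phi_t}(y_t)}+\sum_tD^{\phi_t}(s_t,v)\Big|\le\ell^{2/3}.$$

## Appendix B: Proof of Lemma 1

We work along a sequence attaining the liminf, which we may assume finite. Choose $T$ with $r:=r^*(T)/T\le R(\varepsilon)+\varepsilon^2$. Repeat an optimal deterministic $T$-slot policy on $\mathbb Z$, with a uniform random phase known to the player. The resulting system is stationary, and $r=O(\varepsilon\ell)$.

Let $\mathbb P^0$ be its law conditioned on a jump at time $0$. Under $\mathbb P^0$ the successive sojourns form a stationary sequence, and their states $\sigma_0,\sigma_1,\dots$ form the stationary jump chain. Let $N_k$ count the plays of each arm in sojourn $k$. Kac's cycle formula gives
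$$\mathbb E^0g_{\sigma_k}(N_k)=r/(\lambda\varepsilon)=O(\ell).\tag{6}$$
For an event $E$ determined before time $0$, we have $\mathbb P^0(E)\le(\max_sq_s/\lambda)\,\mathbb P(E)$. Below, "w.h.p." and $o(1)$ refer to $\mathbb P^0$-probability, and $k\le m$.

**Step 1: Before a jump.** Put $n_1=\lceil1/(\varepsilon\ell^2)\rceil$. The following hold w.h.p. before each of the jumps considered.

- (a) The last $n_1$ slots contain no jump and no suboptimal play.
- (b) Just before these slots, the true state has posterior at least $1/\ell$.
- (c) In the last slot $t$, $b_t(C(s_t))\ge1-\varepsilon\ell^3$.

It suffices to verify these under $\mathbb P$. Statement (a) fails with probability $O(n_1(\varepsilon+r))=o(1)$, and (b) is (F1).

For (c), the last $L$ slots contain a jump or a suboptimal play with probability $O(\varepsilon\ell^2)$. Otherwise, the arm played and its empirical law identify $C(s_t)$, up to error probability $\varepsilon^3$ for large $K$. So some estimator of $C(s_t)$ errs with probability $O(\varepsilon\ell^2)$. Now $\mathbb E[1-b_t(C(s_t))]$ is the probability that two independent posterior samples lie in different classes. This is at most twice the error of any estimator, and Markov's inequality gives (c).

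**Step 2: Detection.** After a loud jump $s\to j$, w.h.p. the first $n_0=\lfloor(\ell-\ell^{3/4})/D_{sj}\rfloor$ plays are all of $a_s$.

We use the change of measure of [13]. Given $s_{-1}=s$, compare the laws under which the next $n_0$ states all equal $j$ or all equal $s$. The past has the same distribution under both. Under the second law, another arm is played with probability $O(n_0r)=O(\varepsilon\ell^2)$. Under the first, the likelihood ratio up to the first such play is w.h.p. at most $\exp(n_0D_{sj}+\ell^{2/3})$, by (F3). The product of these two bounds tends to zero, which proves the claim.

Write $s=\sigma_{k-1}$ and $j=\sigma_k$. Let $\chi=1$ if this jump is loud and $\chi=0$ otherwise; terms multiplied by $\chi=0$ are omitted. Set $\rho_k(a_j)=B$, and for $a\ne a_j$ set
$$\rho_k(a)=\min\Big\{B,\ \big(N_k(a)/\ell-\chi\mathbf 1\{a=a_s\}/D_{sj}\big)^+\Big\}.$$
By the claim,
$$g_j(N_k)/\ell\ge\chi\,g_j(a_s)/D_{sj}+g_j(\rho_k)-o(1).\tag{7}$$
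Define $d_k$ and $e_k$ from these random payments by (2) and (3).

**Step 3: The posterior dominates the debts.** Let $\hat e_k(v)=(1+\ell^{-1}\log b_t(v))^+$, where $t$ is the last slot of sojourn $k$. We show by induction that $\hat e_k\ge e_k-o(1)$.

If $v\rightsquigarrow v'$, the chain moves silently from $v$ to $v'$ in $n_1$ slots with probability $\Omega(\ell^{-2|\mathcal S|})$. By (a), such moves within the true class do not affect likelihoods in the last $n_1$ slots. For $k=0$, the claim follows from this, from (b), and from the bound $\ell$ on the total weight given by (F2).

For $k\ge1$, start the weights in the last slot before the jump, and let $b$ be the posterior there. The total weight at the end of the sojourn is at most $\varepsilon^{\chi-o(1)}$. For $\chi=0$ this is (F2). For $\chi=1$, look first after $n_0$ slots. By Step 2 and (F3), the constant paths in $C(s)$ have weight at most $\varepsilon^{1-o(1)}$. By (c), all other paths on these slots have initial probability $O(\varepsilon\ell^3)$, so (F2) bounds their weight by $\varepsilon^{1-o(1)}$. The martingale property carries the bound to the end of the sojourn.

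Now let $v$ mimic $j$. Let $u=v$ in the first case of (2), and let $u$ be the maximizer in the second case. Consider paths that start at $u$ and are at $v$ from the jump until the last $n_1$ slots. They then stay at $v'=v$ or, if $v\in C(j)$, move silently to a given $v'$.

Only suboptimal plays affect the likelihood ratio of these paths. By (6), its logarithm differs from $-D_{N_k}(j,v)$ by a martingale of variance $O(\ell)$. The sojourn has mean length $O(1/\varepsilon)$, so holding probabilities contribute a factor $\varepsilon^{o(1)}$. The paths therefore have weight at least
$$b(u)\,\varepsilon^{\mathbf 1\{u\ne v\}+D_{N_k}(j,v)/\ell+o(1)}.$$

If $D_{\rho_k}(j,v)<1$, no coordinate with $D^a(j,v)>0$ was truncated at $B$. Hence
$$D_{N_k}(j,v)/\ell\le D_{\rho_k}(j,v)+\chi D^{a_s}(j,v)/D_{sj},$$
and the last ratio equals $1$ for $v\in C(s)$. Dividing by the total weight and using the induction hypothesis gives
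$$\hat e_k(v')\ge d_k(v)-D_{\rho_k}(j,v)-o(1).\tag{8}$$
If $D_{\rho_k}(j,v)\ge1$, then (8) is trivial.

For twins $v$ of $j$, (8) completes the induction. For impostors, (c) gives $\hat e_k(v)=o(1)$, so (4) holds up to $o(1)$. For non-mimics, (4) holds because $\rho_k(a_j)=B$.

**Step 4: Extracting a plan.** Put $\bar\rho_k=\mathbb E^0[\rho_k\mid\sigma_0,\dots,\sigma_m]$. Given $\sigma_k$, the later states are independent of everything up to the end of sojourn $k$. Thus $\bar\rho_k$ depends only on $\sigma_0,\dots,\sigma_k$.

The functions $d_k(v)-D_{\rho_k}(j,v)$ are bounded, continuous and convex in the payments. By Jensen's inequality, every limit point of $\bar\rho$ is a feasible plan. Summing (7) over $1\le k\le m$ and using (6) gives
$$\liminf\frac{mr}{\lambda\varepsilon\ell}\ge\frac{mc_{\rm det}}\lambda+\Gamma_m.\qquad∎$$

## Appendix C: Proof of Lemma 2

Consider an exploitation phase of maximal length $n\le\lceil1/\varepsilon\rceil$ that starts with the state in $C(\hat s)$. By transparency, the first exit from this class is to a non-mimic. By (P2), an alarm follows within $L$ slots, except with probability $\varepsilon^3$, unless a second jump intervenes. Therefore
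$$\mathbb P(\text{an exit is followed by }L\text{ slots of the phase without alarm})=O(n\varepsilon^2\ell).\tag{9}$$

**Step 1: Fallback.** By (P1) and (9), a sweep and its exploitation phase have conditional expected regret $O(\ell)+\varepsilon^{-1}O(\varepsilon\ell)=O(\ell)$. By (P1) and (P3), the phase reaches its full length with conditional probability bounded away from zero. Hence, for $M\ge1$, fallback costs $O(M\ell)$ conditionally on being entered. The constant does not depend on $k_0$.

**Step 2: Long errors before fallback.** There are $O(\ell^{1/8})$ phases before fallback. The opening sweep and the checks occupy $O(k_0\ell)$ slots in total.

Call an exploitation phase *spoiled* if it starts with the state outside $C(\hat s)$, or if the event in (9) occurs. The first case requires a jump in the preceding sweep or check, an error in the opening sweep, or a jump-free check that passes wrongly. By the passing rule, the last event has probability at most $\varepsilon$ per check.

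The expected number of spoiled phases is thus $O(k_0\varepsilon\ell)$. Each costs at most $n_*$, so their expected regret is $o(\ell)$. An unspoiled phase costs at most $L$, and costs nothing if it contains no jump. If $J$ is the number of jumps in the block, the remaining regret before fallback is therefore always $O((k_0+J)\ell)$.

**Step 3: The typical run.** We claim that on $\{J\le k_0\}$, outside an event of probability $o(1)$, the guesses follow the jump chain, fallback is never entered, and each loud jump $s\to j$ is detected after $(1+o(1))\ell/D_{sj}$ slots.

First exclude the following events, which have total probability $o(1)$:

- two jumps occur within $2n_*$ slots;
- a jump occurs in a sweep, in a check, or in the first or last $L$ scheduled slots of an exploitation phase;
- a false alarm occurs;
- the true state has posterior below $1/\ell$ at the start of some phase.

We apply (F2) and (F3) only $O(\ell^{1/8})$ times, so their exceptional events are also negligible. By (F3) and (A3), the short sweeps return the true state.

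We show by induction that, at the start of each exploitation phase after $k$ jumps,
$$b(v)\le2\ell^2\varepsilon^{1-e_k(v)}\qquad\text{for all }v.\tag{10}$$
Write $x\lesssim x'$ for $x\le e^{O(\ell^{2/3})}x'$, and put $s=\sigma_k$.

*Exploitation.* Let $t_1$ be the end of the phase if it has no loud jump. Otherwise choose $t_1$ so that exactly $L$ slots lie between $t_1$ and that jump.

Up to $t_1$, paths staying in $C(s)$ have likelihood ratio $1$. Paths starting outside $C(s)$ have weight $\lesssim\varepsilon$, by (10). Paths leaving $C(s)$ also have weight $\lesssim\varepsilon$. To see this, apply (F2) with $G$ the event of no alarm. By (9), an exit without alarm by $t_1$ has probability $O(\varepsilon\ell)$, including exits in the last $L$ slots.

The constant path at $s$ has weight $\Omega(1/\ell)$. Since $e_k$ is nondecreasing along $\rightsquigarrow$,
$$b_{t_1}(v)\lesssim\varepsilon^{1-e_k(v)},\qquad b_{t_1}(s)\gtrsim1.\tag{11}$$

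*Detection.* Suppose a loud jump $s\to j$ follows. Each alarm statistic has negative drift before the jump. Afterwards its drift is at most $D_{sj}$, with equality for $u=j$. By (F3), the delay lies between $\ell/D_{sj}$ and $\ell/D_{sj}+O(\ell^{3/4})$.

Restart the weights at $t_1$. By (11), (F2) and (F3), they satisfy the following bounds at the alarm.

| Paths | Weight |
|---|---|
| The true path | $\gtrsim\varepsilon$ |
| Constant at a mimic $v$ of $s$ | $\lesssim\varepsilon^{2-e_k(v)}$ |
| Constant at a non-mimic | $\lesssim\varepsilon^3$ |
| One jump, from outside $C(s)$ | $\lesssim\varepsilon^2$ |
| One jump $u\to v$, with $u\in C(s)$ | $\lesssim\varepsilon^{2-e_k(u)+\min\{1,\,D^{a_s}(j,v)/D_{sj}\}}$ |
| Two or more jumps | $\lesssim\varepsilon^2$ |

The third row uses the $L$ slots before the jump. In the fifth row, each slot after the true jump contributes divergence at least $\min\{D_{sj},D^{a_s}(j,v)\}$.

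In all cases, the check therefore starts with $b(v)\lesssim\varepsilon^{1-d(v)^+}$. Here $d=d_{k+1}$ if the phase had a jump, and $d=e_k$ otherwise.

*Check.* Let $j$ be the true state and $\rho$ the payment, with $\rho=0$ if there was no jump. By (F3), the constant path at $v\ne j$ ends with posterior
$$\lesssim e^{-\Omega(\ell^{3/4})}\varepsilon^{1-d(v)^++D_\rho(j,v)}.$$
For small $\varepsilon$ this is at most $\varepsilon^{1-(d(v)-D_\rho(j,v))^+}/|\mathcal S|$. The check passes by (4) or, when there was no jump, because $e_k$ vanishes outside $C(j)$.

The posterior probability of a jump during the check has mean $O(\varepsilon\ell)$. It is thus at most $\varepsilon\ell^2$, except with probability $O(1/\ell)$. Together with (3), this restores (10). The same argument applied to the opening sweep starts the induction. The claim follows.

**Step 4: Total regret.** Uniformly in $\varepsilon$, $J$ has exponential tails. By Steps 1–3, the atypical runs contribute a vanishing multiple of $\ell$ when $\varepsilon\to0$ and then $k_0\to\infty$. On a typical run, the regret divided by $\ell$ is at most
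$$NK+o(1)+\sum_{k\le J}\Big(\mathbf 1\{\text{jump }k\text{ is loud}\}\frac{g_{\sigma_k}(a_{\sigma_{k-1}})}{D_{\sigma_{k-1}\sigma_k}}+g_{\sigma_k}(\rho_k)\Big).$$

The summands are bounded, and $J/M\to\lambda$ in $L^1$ when $\varepsilon\to0$ and then $M\to\infty$. Because of the offset $U$, the initial states of the groups have the stationary law of the jump chain in the Cesàro limit. Each group then costs at most $\Gamma_m+NB$ in payments. Dividing by $M$ proves the lemma. ∎

## Appendix D: Proofs of Lemmas 3 and 4

Fix the initial state $s$ and put $n=\lfloor H/\sqrt\varepsilon\rfloor$. Let $\mathbb P_\infty$ be the law with no jump, and $\mathbb P_{u,\nu}$ the law with a single jump to $u$ at time $\nu$. Let $\Lambda_u(\nu,t)$ be their likelihood ratio up to time $t$. For $u\in A(s)$, plays of $a_s$ do not affect it.

*Proof of Lemma 3.* Reveal the state to the player every $n$ slots. Then $R(\varepsilon)\ge\sum_s\pi_sv_s/n$, where $v_s$ is the optimal $n$-slot regret from the known state $s$.

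Take an optimal policy, and let $\zeta$ be the time of its $k_0$th play of an arm other than $a_s$. For $u\in A(s)$ put
$$Z_u(t)=\sqrt\varepsilon\,q_{su}\sum_{\nu\le t}\Lambda_u(\nu,t).$$
The path with no jump has probability $1-o(1)$. Each path with a single jump to $u$ has probability $(1-o(1))\varepsilon q_{su}$. Fewer than $k_0$ plays before $\zeta$ differ from $a_s$, and $\mathbb P_{u,\nu}(t<\zeta)=\mathbb E_\infty[\Lambda_u(\nu,t);\,t<\zeta]$. Hence
$$v_s\ge(1-o(1))\,\mathbb E_\infty\Big[\sum_{t\le n}g_s(\phi_t)+\sqrt\varepsilon\sum_{t\le n,\ t<\zeta}\ \sum_{u\in A(s)}g_u(a_s)Z_u(t)\Big]-O(\varepsilon nk_0).\tag{12}$$

Turn the policy into an inspection strategy by making play $t$ at time $t\sqrt\varepsilon$, simulating the rewards of $a_s$. Just after this play, $z_u=Z_u(t)$. So the expectation in (12) bounds the strategy's cost up to $\zeta$, with error $O(H\sqrt\varepsilon)$.

If $\zeta\le n$, continue as follows. Inspect the arms in turn until every $z_u$ is at most $\delta Z_u(\zeta)$, and never inspect again. The expected number of these inspections is bounded in terms of $\delta$. We have $\mathbb P_\infty(\zeta\le n)=O(v_s/k_0)$, and optional stopping gives $\mathbb E_\infty Z_u(\zeta\wedge n)\le q_{su}H$. Therefore
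$$V_s(H)\le v_s\big(1+o(1)+O_{\delta,H}(1/k_0)\big)+O(\delta H^2)+o(1).$$
Let $\varepsilon\to0$, then $k_0\to\infty$, then $\delta\to0$. ∎

*Proof of Lemma 4.* Now $H=\ell^2$. Call the block *exceptional* if it contains any of the following:

- two jumps;
- a jump during a sweep, or an error in a jump-free sweep;
- $L$ exploitation plays in a non-mimic state before the first alarm;
- an alarm followed by a jump.

The first three events have probability $O(\varepsilon\ell^4)$. Under $\mathbb P_\infty$ the expected number of inspections is $O(H)$, so an alarm has probability $O(\ell^{-6})$. The fourth event thus has probability $O(\ell^{-6}n\varepsilon)$. Since $n^2\varepsilon\le\ell^4$,
$$n\,\mathbb P(\text{exceptional})=o(1).\tag{13}$$

Consider the other blocks. Sweeps cost $O(\ell)$. Without a jump, the expected inspection cost is at most that of the strategy. With a jump it is $O(\ell^8)$, which is negligible because a jump has probability $O(n\varepsilon)$. Likewise, exploitation after a jump to a twin or a non-mimic contributes $o(1)$.

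It remains to count exploitation plays at times $t\ge\nu$, after a jump to $u\in A(s)$ and before the alarm. Call a slot *busy* if it is an inspection or immediately precedes one. There are $O(\ell^8)$ busy slots, and the player knows beforehand whether a slot is busy. The terms with $\nu$ busy, $t$ busy or $t=\nu$ therefore contribute $O(\varepsilon n\ell^8)=o(1)$.

By change of measure, the other terms contribute at most
$$g_u(a_s)\,q_{su}\,\mathbb E_\infty\sum_{\nu<t}\varepsilon\Lambda_u(\nu,t),$$
where the sum is over non-busy exploitation slots before the alarm.

In the inspection problem, $z_u(x')=q_{su}\int_0^{x'}\Lambda(x,x')\,dx$, where $\Lambda(x,x')$ is the likelihood ratio of the inspections between times $x$ and $x'$. The cells of non-busy slots contain no inspections. So $\Lambda(x,x')=\Lambda_u(\nu,t)$ on the product of the two cells, which has area $\varepsilon$. The displayed quantity is thus at most $g_u(a_s)\,\mathbb E\int_0^Hz_u(x')\,dx'$.

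The total regret is at most $\sum_s\pi_sV_s(H)+O(\ell)\le\kappa H+O(\ell)$. ∎

## Appendix E: Proof of Theorem 2

*(i)* Without impostors, paying $B$ on arm $a_j$ alone is feasible and costs nothing. Without distinct twins, $e_k$ is the indicator of $\sigma_k$, so the program separates over jumps into the programs $\gamma_{sj}$.

*(ii)* Fix $u$. Write $q=q_{su}$, $g=g_s(a_u)$, $\Delta=g_u(a_s)$ and $\Lambda_n=\Lambda_n^u$. Let
$$\tau=\min\{n:\Lambda_n<1\},\qquad\eta=\Lambda_\tau,\qquad m_i=\mathbb E\eta^i,\qquad\tau_+=\min\{n\ge1:\Lambda_n\ge1\}.$$
For a function $F$, put $PF(z)=\mathbb EF(z\Lambda_1)$, $P_-F(z)=\mathbb EF(z\eta)$ and $P_+F(z)=\mathbb E[F(z\Lambda_{\tau_+});\,\tau_+<\infty]$.

The walk $\log\Lambda_n$ has bounded steps and negative drift. We use the Wiener–Hopf factorization and the Spitzer–Baxter identities [17, Chs. XII, XVIII]:
$$I-P=(I-P_+)(I-P_-),\qquad\mathbb P(\tau_+=\infty)=1/\mathbb E\tau,$$
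$$\mathbb E\tau=\exp\sum_n\frac{\mathbb P(\Lambda_n\ge1)}n,\qquad1-m_i=\exp\Big(-\sum_n\frac{\mathbb E[\Lambda_n^i;\,\Lambda_n<1]}n\Big).$$
By the last two identities, the $u$th term of (5) equals
$$\theta_u=\frac{\sqrt{2qg\Delta\,(1-m_2)\,\mathbb E\tau}}{1-m_1}.$$
The parabola
$$\psi_0(z)=\big(\theta_u(1-m_1)z-\tfrac12\Delta(1-m_2)z^2\big)/q$$
therefore has maximum $g\,\mathbb E\tau$, attained at some $z^*>0$.

*Upper bound.* Inspect $a_u$ whenever $z_u\ge z^*$. A renewal cycle has mean length $z^*(1-m_1)/q$ and mean cost $g\,\mathbb E\tau+\Delta(z^*)^2(1-m_2)/(2q)$. Since $\psi_0(z^*)=g\,\mathbb E\tau$, the cost per unit time is $\theta_u$. Different coordinates use different arms, so $\kappa_s\le\sum_u\theta_u$.

*Lower bound.* Put $\psi(z)=\psi_0(z\wedge z^*)$. With independent copies $\eta_i$ of $\eta$, define
$$F_u(z)=\sum_{k\ge0}\mathbb E\,\psi(z\eta_1\cdots\eta_k).$$
The function $\psi$ is nondecreasing, with a bounded continuous derivative, and $m_1<1$. So the series converges and can be differentiated term by term. Since $\psi'\ge\psi_0'$, summing two geometric series gives
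$$qF_u'(z)+\Delta z\ge\theta_u.\tag{14}$$
Also $(I-P_-)F_u=\psi$. The factorization and the monotonicity of $\psi$ give
$$F_u-PF_u=(I-P_+)\psi\le\psi/\mathbb E\tau\le g.\tag{15}$$
Finally, $\psi'$ vanishes above $z^*$, so $0\le zF_u'(z)\le\psi'(0)z^*/(1-m_1)$. Hence $F_u$ grows at most logarithmically, and changes by a bounded amount at each inspection.

Take any strategy of finite expected cost, and add $\sum_uF_u(z_u)$ to its accumulated cost. By (14), this quantity grows at rate at least $\sum_u\theta_u$ between inspections. By (15), its conditional mean does not decrease at an inspection. The number of inspections is integrable, so the expected cost is at least
$$H\sum_u\theta_u-\sum_u\mathbb EF_u(z_u(H)).$$
Optional stopping and Fatou's lemma give $\mathbb Ez_u(H)\le q_{su}H$, so the last sum is $O(\log H)$. ∎

## Appendix F: Proof of Theorem 3

Call a pair $(u,a)$ *familiar* if, for some $s$, $a=a_s$ and $u$ mimics $s$. The reward laws of these pairs can be sampled without regret. The policy learns them to high accuracy and the other laws to low accuracy.

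**Step 1: Collecting data.** Cut the first $T_0\approx\ell^5/\varepsilon$ slots into windows of $\lceil\ell^3\rceil$ slots, grouped into frames of about $\varepsilon^{-3/4}$ slots. One arm is played in each window. Two windows of an arm are *alike* if their empirical laws are within $2\ell^{-1/2}$ in the sup norm.

A *survey* plays each arm for one window, after which the player uses the arm that did best in it. A survey starts at the beginning of each frame. One also starts whenever a window is not alike to that arm's window in the last survey.

Chernoff bounds give the following, except with probability $O(\varepsilon^2)$:

- every jump-free window has empirical law within $\ell^{-1/2}$ of its true law;
- there are at most $\ell^6$ jumps, and each state occupies $\Omega(T_0)$ slots;
- only $O(\ell)$ jumps lie in a frame-opening survey or within two frames of another jump.

On this event each extra survey requires a jump, so surveys cost $O(\ell^8\varepsilon^{-1/4})$. Each jump costs at most one further frame. In the opaque case the expected regret of this stage is thus $O(\ell^5\varepsilon^{-3/4})$.

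In the transparent case, a jump costs $O(\ell^3)$ unless it lies in a survey or within two windows of another jump. The expected number of such jumps is $O(\ell^8\varepsilon^{3/4})$, so the expected regret is $O(\ell^8\varepsilon^{-1/4})$. For $T\ge\varepsilon^{-5/4}\ell^8$, both bounds are $o(TR(\varepsilon))$.

**Step 2: Estimation.** Keep the windows that are alike to more than $\ell^6$ others. All jump-free windows are kept, and every kept window is within $3\ell^{-1/2}$ of a true law. For small $\varepsilon$, grouping an arm's windows at distance at most $6\ell^{-1/2}$ gives exactly one group per distinct law. Estimate that law by pooling the group.

The $N$-tuples of groups that occur in more than $\ell^6$ surveys are exactly the states. Label each frame by its opening survey. Estimate $\varepsilon q_{su}$ by the number of label changes $s\to u$ divided by the time labeled $s$, setting counts below $\ell^2$ to zero.

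Each familiar law has $\Omega(T_0)$ samples, and each other law has at least $\varepsilon^{-1/4}$. Only $O(\ell^9)$ samples come from windows with jumps. The counts of label changes are within $O(\ell)$ of the true jump counts. Apply Chernoff bounds uniformly over sample sizes. Except with probability $O(\varepsilon^2)$, the estimated model has the true states, best arms, equalities between laws and zero rates. Its errors are
$$O(\sqrt\varepsilon\,\ell^{-3/2})\ \text{for familiar laws},\qquad O(\ell\varepsilon^{1/8})\ \text{for other laws},\tag{16}$$
and its positive rates have relative error $O(\ell^{-3/2})$. Failure of this event costs $O(\varepsilon^2T)$.

**Step 3: Transfer between models.** Use blocks of $n=\lceil\sqrt\ell/\varepsilon\rceil$ slots if the estimated model is transparent, and $n=\lfloor\ell^2/\sqrt\varepsilon\rfloor$ slots otherwise. Let $X$ be the sum of gaps in a block if fewer than $\ell^9$ of its pairs $(s_t,\phi_t)$ are unfamiliar, and let $X=n$ otherwise. In every block, play a policy that minimizes $\mathbb EX$ in the estimated model.

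In the true model, $\min\mathbb EX\le(1+o(1))nR(\varepsilon)$. In the opaque case this follows from Lemma 4 and (13), since a non-exceptional block has $O(\ell^8)$ unfamiliar slots.

In the transparent case, concatenate blocks of TEMP. Except with probability $O(\varepsilon^2)$, such a block has at most $\ell^2$ jumps and phases, and by (P2) exploitation never continues for more than $L$ slots in one non-mimic state. It then has $O(\ell^3)$ unfamiliar slots, and Lemma 2 gives the bound.

Now fix any policy. Stop the block when $\ell^9$ unfamiliar pairs have occurred, since $X$ is determined by then. Consider the log-likelihood ratio of states and rewards between the two models. Under either model, except with probability $O(\varepsilon^2)$, it is $o(1)$:

- familiar rewards contribute $O(\ell^{-1/4})$, by (16) and Azuma's inequality;
- unfamiliar rewards contribute $O(\ell^{10}\varepsilon^{1/8})$;
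- the state path has at most $\ell$ jumps and contributes $O(\ell^{-1/2})$.

The gaps in the two models agree up to factors $1+o(1)$. So the two expectations of $X$ agree up to a factor $1+o(1)$ and an additive $O(n\varepsilon^2)$, uniformly over policies. Applying this in both directions shows that the chosen policy has true block regret at most $(1+o(1))nR(\varepsilon)$ from the initial law $\pi$.

Given the first stage, the law of the state converges to $\pi$ exponentially on the time scale $1/\varepsilon=o(T)$. Summing over blocks proves (i).

**Step 4: The lower bound.** We use the trade-off between exploration and delay, as in [5]. Take two states, unit rates and two Bernoulli arms. State 1 has means $(\frac12,\frac14)$. State 2 has means $(\frac14,\frac34)$ in the first instance, which is transparent, and $(\frac12,\frac34)$ in the second, which is opaque.

Suppose a policy has regret $O(\varepsilon\ell T)$ on the first instance. Put $n=\lfloor1/\varepsilon\rfloor$. With probability bounded away from zero, the state equals 1 throughout the first $n$ slots. Conditionally on this, the number $k$ of plays of arm 2 in these slots satisfies $\mathbb Ek=O(\varepsilon\ell T)=o(n)$.

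In the second instance, each path with a single jump $1\to2$ at a time $\nu\le n$ has probability $\Omega(\varepsilon)$. Until the next play of arm 2, the observations are distributed as if there had been no jump, and each slot costs $\frac14$. The $k$ plays leave $k+1$ runs of total length $n-k$. The waiting times, summed over $\nu$, are therefore at least $(n-k)^2/(2(k+1))$.

By Jensen's inequality, the regret on the second instance is
$$\Omega\Big(\frac{\varepsilon n^2}{\varepsilon\ell T}\Big)=\Omega\Big(\frac1{\varepsilon^2\ell T}\Big).$$
Its ratio to $\sqrt\varepsilon\,T$ tends to infinity when $T=o(\varepsilon^{-5/4}\ell^{-1/2})$. This proves (ii). ∎
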